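# The Exact Worst-Case Value of Forecasts in Multishift Coil Batching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a batch annealing plant can gain, in the worst case, from knowing future coil arrivals. We extend the single-shift model of Tang et al. (2016) to many shifts with a fixed furnace calendar. A coil may be postponed by at most $d$ shifts, and the planner has exact data for $L$ shifts, including the current one. With unrestricted mismatching costs, the largest fraction of the clairvoyant optimum that a randomized policy can guarantee is exactly $L/(L+d)$, for all $d$ and $L$.

We also study the special case in which compatible coils incur no mismatching cost and a furnace may run the annealing curve of a coil it does not contain. Here a block hedging algorithm guarantees $\rho(d/L)$, where $\rho(n)=(n+2)/(2n+2)$ at integers and $\rho$ is linear in between. This is optimal whenever one of $d$ and $L$ divides the other. It is optimal for all values when $d$ bounds the reward-weighted mean slack of an optimal plan. In the same case, conventional rolling-horizon planning cannot guarantee more than $3/4$, however long the forecast. The upper bounds allow batches with arbitrarily many coils.

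*Keywords:* steel production; batch annealing; batching decisions; value of forecasts; competitive analysis; column generation

## 1. Introduction

In the cold rolling stage of steel production, coils are annealed in batches. Each furnace follows the annealing curve of one median coil, and every other coil in the furnace must be compatible with it. Tang et al. (2016) model the decisions of one shift. They select coils, assign them to furnaces, and choose the medians so as to maximize rewards less mismatching costs. Their algorithms were implemented at Baosteel.

Successive shifts are linked, because a coil annealed today might have completed a better batch tomorrow. Tang et al. keep to one shift because a multishift model needs forecasts of arrivals. They suggest that little is lost when many coils are urgent, and they leave the use of accurate forecasts to future work. This raises two questions. How much is a forecast of a given length worth, and how should it be used?

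We answer both in the worst-case sense, for a fixed calendar of furnace availability. The *slack* of a coil is the number of shifts by which it may be postponed. Suppose that slacks are at most $d$ and that the planner sees $L$ shifts, so that $L=1$ means no forecast. The *optimal ratio* is the largest fraction of the clairvoyant optimum that a randomized policy can guarantee in expectation.

The answer depends on whether the median must be loaded, as in Tang et al., or whether its curve may be stored and run without it. Define $\rho:[0,\infty)\to(1/2,1]$ by

$$\rho(n)=\frac{n+2}{2n+2}\quad (n=0,1,2,\dots),\qquad \rho \text{ linear on each } [n,n+1]. \tag{1}$$

This function is convex and decreasing, and $\rho(m)=1-m/4$ for $m\le1$. Table 1 summarizes the results.

**Table 1. Optimal Ratio with Slack at Most $d$ and Forecast Length $L$**

| Median rule | Mismatching costs | Optimal ratio |
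|---|---|---|
| Loaded | Unrestricted | $L/(L+d)$ for all $d,L$ |
| Loaded | Coil–furnace cost at most the reward | $L/(L+d)$ if $L$ divides $d$; $1-(1+o(1))\frac{d}{2L}$ as $L/d\to\infty$ |
| Stored | Unrestricted | $L/(L+d)$ if $L$ divides $d$; $1-(1+o(1))\frac{d}{4L}$ as $L/d\to\infty$ |
| Stored | Zero (compatibility constraints only) | At least $\rho(d/L)$; equal to it if one of $d,L$ divides the other |

The policy for the last row is simple. It cuts time into blocks, randomizes over plans for each block, and hedges most on the coils that can wait. Its guarantee holds coil by coil, and the coefficient of no slack can be raised without lowering another.

For example, take $d=1$ in the last row. Single-shift planning guarantees only $1/2$. Our policy guarantees $3/4$ without a forecast and $11/12$ when three shifts are visible, and both numbers are optimal. Re-solving an $L$-shift model in every shift never guarantees more than $3/4$.

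Section 2 discusses earlier work, and §3 defines the problem. Section 4 gives the algorithm for the special case, and §5 proves its optimality. Section 6 treats general costs and loaded medians, and §7 concludes. All proofs are in the appendix.

## 2. Related Literature and Problem Complexity

The single-shift problem is strongly NP-hard (Tang et al. 2016). We study the separate difficulty caused by missing information. Our policies call a solver for deterministic planning problems, and our upper bounds hold against policies with unlimited computing power.

In our special case, single-shift planning is the greedy algorithm of Fisher et al. (1978) and has ratio $1/2$. Randomization beats $1/2$ in online bipartite matching (Karp et al. 1990). For online welfare maximization with coverage valuations, no polynomial-time algorithm does so unless NP = RP (Kapralov et al. 2013). Ma and Simchi-Levi (2020) obtain tight ratios for online allocation with several prices per item, for large inventories or deterministic matching.

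The closest work concerns matching in stages. Feng et al. (2021) obtain the optimal ratio $3/4$ for two-stage vertex-weighted matching. Feng and Niazadeh (2022) obtain $1-(1-1/K)^K$ for $K$ stages, for fractional allocations or large capacities. We take from them the idea of a concave objective that depends on the number of remaining stages. Their $K$-stage bound does not carry over to indivisible coils under general batching constraints, where our results give $(K+1)/(2K)$. We also use the asymmetric two-stage guarantees of Jin and Ma (2022), rederived in Proposition 1, and the decomposition by value levels used by Devanur et al. (2016).

Cutting time at a varying offset is a standard device (Baker 1994). In online optimization with switching costs, Lin et al. (2012) average fixed-horizon plans over offsets to obtain a loss of order $1/L$. They also show that receding-horizon control need not improve with the forecast. Christou et al. (2026) use a random offset for a batch server with lookahead and a cost objective. Kesselheim et al. (2026) study online problems through correlated priors, which is also the viewpoint of our upper bounds.

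To our knowledge, the optimal ratio as a function of both slack and forecast length has not been determined for batching or for general packing constraints. Our main new tool is a random tree instance that keeps the correct current decision hidden even though $L$ shifts are fully visible.

## 3. Problem Description and Formulation

### 3.1. Constraints and Requirements

Equipment and matching constraints are those of Tang et al. (2016). As in their set-packing formulation, a furnace may be left empty. The furnaces available in each shift are given by a calendar that does not depend on the batching decisions. Each coil earns its reward only if it is annealed within its window.

### 3.2. Problem Formulation

*Parameters:*

- $P_t$: the furnaces available in shift $t=1,\dots,T$;
- $W_i$: the window of coil $i$, consisting of $d_i+1$ consecutive shifts, where $d_i$ is its slack;
- $F_i\ge0$ and $h_i$: the reward and height of coil $i$;
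- $H$: the furnace height;
- $O_j$: the coils that furnace $j$ accepts;
- $R_k$: the coils compatible with coil $k$, including $k$ itself;
- $C_{1ij}\ge0$ and $C_{2ik}\ge0$: the coil–furnace and coil–median mismatching costs, with $C_{2kk}=0$.

A *batching scenario* in shift $t$ consists of a furnace $j\in P_t$, a median $k\in O_j$, and a load $A\subseteq O_j\cap R_k$ of total height at most $H$. The windows of $k$ and of all coils in $A$ must contain $t$. A loaded coil $i$ earns the *net value* $F_i-C_{1ij}-C_{2ik}$.

Under the *loaded-median rule*, $k\in A$ is required. Under the *stored-curve rule* it is not, and $k$ may be annealed elsewhere or at another time.

A *plan* for a set of shifts gives at most one scenario to each available furnace, with disjoint loads. Its value is the sum of the net values. We write OPT for the largest value of a plan for all shifts.

With *forecast length* $L\ge1$, the planner in shift $t$ knows the furnaces of shifts up to $t+L-1$, the coils whose windows meet those shifts, and all data relating these coils and furnaces, including the windows. A policy has ratio $r$ if its expected value is at least $r\cdot\mathrm{OPT}$ on every instance in a given class. The instance is fixed before the policy makes its random choices.

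For slacks at most $d$, we denote the supremum of the achievable ratios by:

- $r_G(d,L)$ for loaded medians and unrestricted costs;
- $r_N(d,L)$ for loaded medians when $C_{1ij}\le F_i$ for all $i\in O_j$;
- $r_S(d,L)$ for stored curves and unrestricted costs;
- $r_0(d,L)$ for stored curves and zero costs.

## 4. A Special Case with Stored Curves

In §§4 and 5, curves are stored and costs are zero. Rewards, heights, and compatibility sets are arbitrary.

**Block Hedging Algorithm**

*Step 1.* Cut the time axis into blocks of $L$ consecutive shifts, choosing the offset uniformly among the $L$ possibilities.

*Step 2.* At the start of a block $B$, consider the unannealed coils whose windows meet $B$. Let $n_i$ be the number of later blocks that $W_i$ meets, and put

$$c_i(x)=\begin{cases}1,& n_i=0,\\ \rho(n_i-1)(1-x),& n_i\ge1.\end{cases}$$

*Step 3.* For a probability distribution $\lambda$ over the plans for $B$ that load only these coils, let $x_i$ be the probability that $i$ is loaded. Choose $\lambda$ to maximize the concave quadratic function

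$$Q(\lambda)=\sum_i F_i\int_0^{x_i}c_i(x)\,dx. \tag{2}$$

*Step 4.* Draw one plan from $\lambda$ and carry it out for the whole block.

Problem (2) can be solved by generating plans one at a time. The pricing subproblem is the deterministic batching problem for $B$, with rewards $F_ic_i(x_i)$.

**Theorem 1.** *Suppose that curves are stored and costs are zero. Let $X$ be the set of coils annealed by any plan for all shifts. The expected reward of the algorithm is at least*

$$\sum_{i\in X}\rho(d_i/L)\,F_i. \tag{3}$$

*In particular, $r_0(d,L)\ge\rho(d/L)$. For $0<\varepsilon\le1$, a fraction $1/(1+\varepsilon)$ of (3) is obtained by solving $O(1/\varepsilon)$ pricing subproblems per block, regardless of the numbers of coils and furnaces.*

PROOF. See Appendix A.1.

The proof uses only the fact that a plan stays feasible when coils are removed from it. It therefore also applies to loaded medians when compatibility is an equivalence relation and costs are zero. If curves are stored and the costs of every permitted placement total at most $\delta F_i$, running the algorithm on the rewards alone gives ratio $(1-\delta)\rho(d/L)$.

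## 5. Optimality of the Algorithm

### 5.1. Tree Instances

Consider the complete $M$-ary tree of depth $T$. Draw a uniformly random path $J^0,J^1,\dots,J^T$ from the root $J^0$ to a leaf, and put $J^t=J^0$ for $t<0$.

Each shift has one furnace, which accepts all coils and is tall enough to hold them all. In shift $t$, one *key* arrives for each node of depth $t$ that descends from $J^{t-L}$. A key is a coil with reward zero and window $\{t\}$, and we identify it with its node. All other coils, and the data of every potential key, are fixed independently of the path.

Given a policy, let $w_t$ be the key it uses as median in shift $t$. If it uses none, let $w_t$ be the first available key. Call the outcome a *miss* if $w_t\ne J^t$ for all $t$.

**Lemma 1.** *A miss has probability at least $1-T/M$. On a miss, $w_t$ is not an ancestor of $w_{t'}$ whenever $t'\ge t+L$.*

PROOF. See Appendix A.2.

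Thus a policy can follow one branch of the tree for at most $L$ shifts, whereas the clairvoyant follows one branch throughout. We now add coils that penalize each change of branch.

A *cohort* has a weight $g>0$, a window $W$, and a probability distribution $\mu$ on $W$ with positive mass on the last shift. Give each node $w$ of depth $t\in W$ an independent label $\xi_w\in\{0,1\}$, with

$$\Pr(\xi_w=1)=\frac{\mu(t)}{\sum_{t'\ge t}\mu(t')}.$$

For every labeling $\xi$ of positive probability, the cohort contains $q$ identical coils with window $W$ and total reward $g\Pr(\xi)$. These coils are compatible with a key $w$ of depth in $W$ exactly when $\xi_w=1$ and all labeled proper ancestors of $w$ have label 0. No other pairs of distinct coils are compatible. The labels only describe the population of coils; the path is the only random part of the instance.

Every root-to-leaf path contains exactly one key compatible with a given cohort coil. The clairvoyant therefore earns the full weight of all cohorts by using $J^1,\dots,J^T$.

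The *covered fraction* of a cohort is the share of its weight that is compatible with some $w_t$. A scenario whose median is not a key contains at most one coil of positive reward. Hence a policy earns at most the covered weight, plus a term that vanishes as $q\to\infty$.

**Lemma 2.** *The following statements hold on a miss.*

*(a) Let $\mu$ be uniform on two shifts $s<s'$. If $w_s$ is not an ancestor of $w_{s'}$, the covered fraction is $3/4$.*

*(b) Let the support of $\mu$ be divided into successive groups $I_1,\dots,I_K$, each of mass $1/K$. Suppose that, for each $a$, the nodes $w_t$ with $t\in I_a$ lie on one root-to-leaf path and descend from $J^{t'}$ for every $t'$ in an earlier group. Then the covered fraction is $\rho(K-1)$.*

PROOF. See Appendix A.2.

### 5.2. Upper Bounds

**Theorem 2.** *Suppose that curves are stored and costs are zero, and fix $L\ge1$.*

*(a) If $d\ge L$, then $r_0(d,L)\le\rho(\lfloor d/L\rfloor)$. If $1\le d\le L$, then $r_0(d,L)\le\rho(1/\lceil L/d\rceil)$. Hence $r_0(d,L)=\rho(d/L)$ whenever one of $d$ and $L$ divides the other.*

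*(b) For a real number $\bar d\ge0$, consider the instances having an optimal plan whose coils have reward-weighted mean slack at most $\bar d$. The optimal ratio on this class is exactly $\rho(\bar d/L)$.*

*(c) For any integer $d\ge1$ and any $\delta>0$, no policy guarantees (3) plus $\delta\sum_{i\in X:\,d_i=d}F_i$ on all instances.*

PROOF. See Appendix A.3.

These upper bounds come from fixed distributions over instances. They therefore hold even if the planner also knows the probability law of all future arrivals.

Part (c) does not rule out a gain at slack $d$ that is paid for at smaller slacks. Such a gain is possible, so the divisibility condition in (a) cannot simply be dropped.

**Proposition 1.** *We have $r_0(2,3)>5/6=\rho(2/3)$.*

PROOF. See Appendix A.4.

### 5.3. A Typical Rolling-Horizon Approach

The usual way to use a forecast is to compute an optimal plan for the $L$ visible shifts, carry out its first shift, and repeat. On a tree instance this rule changes branch in every shift.

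**Proposition 2.** *For every $L$, the rolling-horizon rule has ratio at most $3/4$, even with stored curves, zero costs, and slacks at most 1.*

PROOF. See Appendix A.5.

By Theorems 1 and 2, the optimal ratio on the same class is $1-1/(4L)$.

## 6. The General Case

### 6.1. Unrestricted Costs

A loaded median with a high furnace cost acts as a setup cost. Losing a small part of a batch can then erase its whole value. The next theorem shows that in this setting nothing beats, in the worst case, a policy that keeps its planning blocks completely apart.

**Theorem 3.** *With loaded medians and unrestricted mismatching costs,*

$$r_G(d,L)=\frac{L}{L+d}\qquad\text{for all } d\ge0,\ L\ge1.$$

*This ratio is attained by alternating $L$ optimally planned shifts with $d$ idle shifts, at a uniformly random offset.*

PROOF. See Appendix A.6.

### 6.2. Costs Without a Setup Effect

The setup effect disappears if curves are stored or if no coil–furnace cost exceeds the coil's reward. Long forecasts can then be used better, by planning each block $d$ shifts early and settling conflicts before they arise.

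**Theorem 4.** *Let $d\ge1$.*

*(a) If $L$ divides $d$, then $r_S(d,L)=r_N(d,L)=L/(L+d)$.*

*(b) If $L\ge2d$, then*

$$1-\frac{d}{4(L-d)}\le r_S(d,L)\le1-\frac{d}{4(L+d)},$$

$$1-\frac{d}{2(L-d)}\le r_N(d,L)\le1-\frac{d}{2(L+2d)}.$$

PROOF. See Appendix A.7.

For long forecasts, the unavoidable loss is therefore asymptotic to $d/L$ in general. It falls to $d/(2L)$ without setup effects and to $d/(4L)$ with stored curves.

## 7. Conclusions

We have determined the worst-case value of an exact forecast of any length in the multishift version of the model of Tang et al. (2016). For stored curves and zero costs, we have also given a hedging policy whose coil-by-coil guarantee cannot be improved. The results identify slack divided by forecast length as the quantity that matters. They also show that a forecast can be wasted by replanning too often.

Several questions remain. We have only bounds on $r_0(d,L)$ when neither parameter divides the other, and on $r_S$ and $r_N$ when $L$ does not divide $d$. Our guarantees hold for all batch sizes, but most of our upper bounds use large batches, so better ratios may be possible when a furnace holds only a few coils. Forecast errors, and furnace calendars that depend on the chosen medians, are not covered.

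## Appendix. Proofs

### A.1. Proof of Theorem 1

By (1), $\rho(n)=1-1/(4\rho(n-1))$ for $n\ge1$. This is the minimum over $x$ of $x+\rho(n-1)(1-x)^2$. Hence, for all $n_i\ge0$ and $x\in[0,1]$,

$$0\le c_i(x)\le1,\qquad x+(1-x)c_i(x)\ge\rho(n_i). \tag{4}$$

Fix the offset and a comparison plan that anneals $X$. For a block $B$, let $U_B$ be the set of coils that the comparison plan anneals in $B$ or later and that the algorithm has not annealed before $B$. For $i\in U_B$, let $n_i(B)+1$ be the number of blocks from $B$ onward that $W_i$ meets. Define

$$\Phi_B=\sum_{i\in U_B}\rho(n_i(B))F_i.$$

Condition on the history before $B$, let $B^+$ be the next block, and write $c_i=c_i(x_i)$. Coils whose windows begin after $B$ contribute the same amount $\Psi$ to $\Phi_B$ and $\Phi_{B^+}$. Divide the rest of $U_B$ into $U'$, which the comparison plan anneals in $B$, and $U''$, which it anneals later.

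Let

$$\Gamma=\max_S\sum_{i\text{ loaded in }S}F_ic_i-\sum_iF_ic_ix_i,$$

where $S$ ranges over the plans of Step 3. At a maximizer of (2), $\Gamma=0$. The comparison plan, restricted to $B$ and to the coils of $U'$, is one of these plans. Thus

$$\sum_iF_ic_ix_i+\Gamma\ge\sum_{i\in U'}F_ic_i.$$

A coil $i\in U''$ remains in $U_{B^+}$ with probability $1-x_i$, so its expected contribution to $\Phi_{B^+}$ is $F_ic_i$. Let $Y=\sum_iF_ix_i$ be the expected reward in $B$. Using (4),

$$\begin{aligned}
Y+\Gamma+\mathbb E\Phi_{B^+}&\ge\Psi+\sum_iF_ix_i(1-c_i)+\sum_{i\in U'\cup U''}F_ic_i\\
&\ge\Psi+\sum_{i\in U'\cup U''}F_i\,[x_i+(1-x_i)c_i]\ \ge\ \Phi_B.
\end{aligned}\tag{5}$$

Take expectations and sum over blocks with $\Gamma=0$. The expected reward is at least $\sum_{i\in X}\rho(b_i)F_i$, where $b_i$ is the number of block boundaries inside $W_i$. Over the random offset, $b_i$ takes the values $\lfloor d_i/L\rfloor$ and $\lceil d_i/L\rceil$ and has mean $d_i/L$. Hence $\mathbb E\rho(b_i)=\rho(d_i/L)$, which proves (3).

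For the last claim we use Theorem 2 of Jaggi (2013). Applied to maximizing a concave function with curvature constant $C$ over a compact convex set, it states that one of the first $K\ge2$ Frank–Wolfe iterates has gap $\Gamma\le27C/(4(K+2))$. Each iteration solves one pricing subproblem, which also gives the gap.

Let $Z$ be the largest reward of a plan in Step 3. For the quadratic (2),

$$C\le\max_{x,x'}\sum_iF_i(x_i-x_i')^2\le\max_{x,x'}\sum_iF_i(x_i+x_i')\le2Z.$$

So $O(1/\varepsilon)$ iterations give $\Gamma\le\varepsilon Z/8$. Since $\int_0^1c_i(x)\,dx\ge1/4$, we have $\max Q\ge Z/4$. Concavity gives $Y\ge Q(\lambda)\ge\max Q-\Gamma\ge Z/8$. Therefore $\Gamma\le\varepsilon Y$, and summing (5) completes the proof. ∎

### A.2. Proofs of Lemmas 1 and 2

*Lemma 1.* Everything visible in shift $t$ is determined by $J^{t-1}$. Given this node and the policy's random choices, $J^t$ is uniform among $M$ children. So $\Pr(w_t=J^t)\le1/M$, and a union bound gives the first claim. If $t'\ge t+L$, the ancestor of $w_{t'}$ at depth $t$ is $J^t$, which differs from $w_t$ on a miss. ∎

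*Lemma 2.* The covered fraction is the probability that a random labeling is compatible with some $w_t$. Labels at depths outside the support of $\mu$ are zero.

(a) Let $w\ne w_s$ be the ancestor of $w_{s'}$ at depth $s$. The labeling is uncovered exactly when $\xi_{w_s}=0$ and $\xi_w=1$. This has probability $1/4$.

(b) Let $E_a$ be the event that some $J^t$ with $t\in I_a$ has label 1. Let $E_a'$ be the same event for the nodes $w_t$. On a miss these $2K$ events involve disjoint sets of nodes, so they are independent. Moreover,

$$\Pr(E_a)=\Pr(E'_a)=\frac1{K-a+1}.$$

By the hypothesis, the labeling is covered in group $a$ exactly when $E_a'$ occurs and none of $E_1,\dots,E_{a-1}$ does. It is covered there for the first time when, in addition, none of $E'_1,\dots,E'_{a-1}$ occurs. The covered fraction is therefore

$$\sum_{a=1}^K\frac1{K-a+1}\Big(\frac{K-a+1}{K}\Big)^2=\frac{K+1}{2K}=\rho(K-1).\qquad∎$$

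### A.3. Proof of Theorem 2

In each construction we first fix $T$ and the cohort weights, and then let $M,q\to\infty$. By Lemma 1 it suffices to bound the covered weight on a miss.

*(a)* For $d\ge L$, put $n=\lfloor d/L\rfloor$ and take one cohort with $\mu$ uniform on $\{1,1+L,\dots,1+nL\}$. Since $w_t$ descends from $J^{t-L}$, Lemma 2(b) applies with singleton groups. The covered fraction is $\rho(n)$.

For $d\le L$, put $n=\lceil L/d\rceil$. Take $n$ cohorts of equal weight, the $a$th uniform on the two shifts $1+(a-1)d$ and $1+ad$. By Lemma 1, $w_1$ is not an ancestor of $w_{1+nd}$. So Lemma 2(a) applies to at least one cohort, and the covered share of the total weight is at most $1-1/(4n)=\rho(1/n)$. Theorem 1 gives the stated equalities.

*(b)* Since $\rho$ is convex and decreasing, (3) and Jensen's inequality give ratio $\rho(\bar d/L)$.

Conversely, write $\bar d/L=n+f$ with $n$ an integer and $0\le f<1$. Use the first cohort of part (a) for $n$ and for $n+1$, with weights $1-f$ and $f$, omitting the second if $f=0$. The mean slack is $\bar d$, and the covered weight is $(1-f)\rho(n)+f\rho(n+1)=\rho(\bar d/L)$.

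*(c)* Write $d=nL+e$ with $0\le e<L$. On $\{0,\dots,d\}$, define $\mu$ by placing, for $a=0,\dots,n$,

$$\text{mass }\frac{n+1-a}{(n+1)(n+2)}\text{ at }aL\qquad\text{and}\qquad\text{mass }\frac{a+1}{(n+1)(n+2)}\text{ at }aL+e.$$

The two masses are added if $e=0$.

Every partition of the integers into intervals of length $L$ divides $\mu$ into equal parts. To see this, let $b\in\{1,\dots,L\}$ be the first positive integer at which an interval begins.

- If $b>e$, the parts are the sets $\{aL,aL+e\}$. There are $n+1$ of them, each of mass $1/(n+1)$.
- If $b\le e$, the parts are $\{0\}$, the sets $\{aL+e,(a+1)L\}$ for $0\le a<n$, and $\{d\}$. There are $n+2$ of them, each of mass $1/(n+2)$.

For $s=1,\dots,T-d$, take a *long* cohort of weight 1 with the distribution $\mu$ shifted by $s$. For $s=1,\dots,T-1$, take a *short* cohort of weight $g=4(n+2)L^2$, uniform on $\{s,s+1\}$.

A *run* is a maximal interval of shifts in which each chosen key is a child of the preceding one. By Lemma 1, runs have length at most $L$. Call a run *full* if its length is $L$. Suppose that there are $\nu$ runs, of which $\nu'$ are not full. Then $\nu L\ge T+\nu'$. By Lemma 2(a), the covered weight of the short cohorts is at most

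$$g\Big(T-1-\frac{\nu-1}4\Big)\le g\rho(1/L)\,T-(n+2)L\nu'. \tag{6}$$

If a full run begins in shift $t$, its last key descends from $J^{t-1}$, and hence so do all its keys. Call a run *regular* if it and the next $n+1$ runs exist and are full. A long cohort that starts in a regular run meets only full runs. Lemma 2(b) applies to it, with groups given by the runs.

The $L$ starting shifts in a regular run realize each value of $b$ once. Their cohorts therefore have total covered weight

$$(L-e)\rho(n)+e\rho(n+1)=L\rho(d/L).$$

At most $(n+2)(\nu'+1)$ runs are not regular. So the covered weight of the long cohorts is at most

$$\rho(d/L)\,T+(n+2)L(\nu'+1). \tag{7}$$

The sum of (6) and (7) is $[g\rho(1/L)+\rho(d/L)]T+(n+2)L$. The guarantee in (c) would require at least

$$g\rho(1/L)(T-1)+[\rho(d/L)+\delta](T-d),$$

which is larger when $T$ is large. ∎

### A.4. Proof of Proposition 1

Suppose that a window meets exactly two blocks. For $p\in[0,1]$, use

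$$c(x)=\min\{1,\max\{0,2p-x\}\}$$

for this coil in the first block. Then $(1-x)(1-c(x))\le(1-p)^2$ and $xc(x)\le p^2$. When $c(x)=2p-x$, both follow from the inequality of arithmetic and geometric means. When $c(x)=0$ we have $1-x\le1-2p\le(1-p)^2$, and when $c(x)=1$ we have $x\le2p-1\le p^2$.

In the argument for (5), the coil now contributes $1-(1-x)(1-c)$ per unit of reward if it lies in $U'$, and $1-xc$ if it lies in $U''$. The proof of Theorem 1 therefore gives it coefficient $1-(1-p)^2$ if the comparison plan anneals it in the first block, and $1-p^2$ if in the second.

*Policy I* uses blocks of three shifts at a random offset. For a coil of slack 2 whose window is cut, it chooses $p\in\{0.48,0.52\}$ so that the block containing the middle shift has coefficient $1-0.48^2$. Other coils are treated as before. After averaging over the offset, the coefficients are:

- $1-(0.48^2+0.52^2)/3>0.83306$ for a slack-2 coil that the comparison plan anneals in its first or last shift;
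- $1-2(0.48^2)/3=0.8464$ for one that it anneals in its middle shift;
- at least $11/12$ for a coil of smaller slack.

*Policy II* anneals only coils of slack 2, and only in their first or last shift. Odd and even shifts then load disjoint sets of coils. On each parity it runs the algorithm with blocks $\{t,t+2\}$ at a random offset, which is possible because $L=3$. This gives coefficient $\rho(1/2)=7/8$ to the first class of coils above.

Use Policy I with probability $0.99$ and Policy II otherwise. The three coefficients become at least $0.8334$, $0.8379$, and $0.9075$. Each exceeds $5/6$. ∎

### A.5. Proof of Proposition 2

For $s=1,\dots,T-1$, take a cohort uniform on $\{s,s+1\}$ with weight $g_s=T+s$. Let $q$ be large. We show by induction on $t\le T-L$ that the rule uses a child of $J^{t-1}$ as median and anneals all coils of cohort $t$ compatible with it.

Measure a plan for shifts $t,\dots,t+L-1$ by its shortfall from the following target: all of the existing cohorts among $t-1,\dots,t+L-2$, counting coils already annealed, and half of cohort $t+L-1$.

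A path of keys starting at a child of $J^{t-1}$ is available. Its shortfall is zero for $t=1$. For $t>1$ it is at most $g_{t-1}/4$, by the induction hypothesis.

Up to terms that vanish as $q\to\infty$, a plan that uses no key as median in some shift $s\ge t$ has shortfall at least $g_s/2$. A plan whose keys in shifts $s$ and $s+1$ are not parent and child, for some $s\ge t$, has shortfall at least $g_s/4$. Both are strictly worse.

So an optimal plan follows one path of keys for all $L$ shifts. Its last key descends from $J^{t-1}$, so its first key is a child of $J^{t-1}$. The coils of cohort $t$ compatible with the first key are compatible with no later key of the path, so they are annealed in shift $t$. This completes the induction.

On a miss, Lemma 2(a) now applies to cohorts $1,\dots,T-L-1$. The other $L$ cohorts carry a vanishing share of the weight as $T\to\infty$. ∎

### A.6. Proof of Theorem 3

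*Lower bound.* Under the stated policy no window meets two working blocks. Each block therefore earns at least the value of the scenarios that an optimal plan has in that block. Each shift is a working shift with probability $L/(L+d)$. This argument also holds for stored curves.

*Upper bound.* Use the keys of §5.1, without cohorts. A *bundle* is a set of $q$ coils, each of reward $1/q$. Create the following bundles for the whole tree, independently of the path.

- For each node of depth $t\ge1$, one bundle with window $\{t\}$, compatible with that key.
- For each pair of nodes $w,w'$ of depths $1\le t<t'\le t+d$ such that $w$ is not an ancestor of $w'$, one bundle with window $\{t,\dots,t'\}$, compatible with both keys.

No other pairs of distinct coils are compatible. If key $w$ is compatible with $\beta_w\ge1$ bundles, its furnace cost is $\beta_w-1$. All other costs are zero.

A key loaded with all its bundles has value 1. The keys $J^1,\dots,J^T$ share no bundle, so $\mathrm{OPT}\ge T$.

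Let $V$ be the set of shifts in which the policy uses a key as median. Let $E$ be the set of pairs of these shifts whose keys share a bundle. These keys reach $\sum_{t\in V}\beta_{w_t}-|E|$ distinct bundles and cost $\sum_{t\in V}(\beta_{w_t}-1)$. Any other shift earns at most $1/q$. So the policy earns at most

$$|V|-|E|+T/q.$$

Deleting one shift from each pair in $E$ leaves a set $V'$ with $|V'|\ge|V|-|E|$ and no shared bundles. Split $V'$ wherever two successive elements are more than $d$ apart. Within a part, each key is an ancestor of the next. On a miss, a part therefore has $\ell\le L$ elements, by Lemma 1.

Each part, together with the $d$ shifts after its last element, occupies $\ell+d$ shifts of $\{1,\dots,T+d\}$, and these sets are disjoint. Since $\ell\le(\ell+d)L/(L+d)$,

$$|V'|\le\frac{L}{L+d}\,(T+d).$$

Outside a miss the policy earns at most $T+T/q$. Let $M,q\to\infty$ and then $T\to\infty$. ∎

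### A.7. Proof of Theorem 4

*(a)* The lower bound was proved in A.6. The upper bound is the standard geometric instance for online selection. Put $K=d/L+1$ and $t_a=1+(a-1)L$ for $a=1,\dots,K$. There is one coil, with reward $M^K$ and window $\{1,\dots,d+1\}$. Instance $\ell$ has one furnace in each of the shifts $t_1,\dots,t_\ell$ and no others. Furnace costs make the coil's net value $M^a$ in shift $t_a$.

In shift $t_a$ the policy cannot distinguish the instances $\ell\ge a$. Let $p_a$ be the probability that it anneals the coil then. Since $\sum_ap_a\le1$, some $p_\ell\le1/K$. On instance $\ell$ its ratio is at most $1/K+1/M$. Let $M\to\infty$.

*(b) Lower bounds.* Call a plan *trim* if all its loaded coils have nonnegative net value. In both settings some optimal plan $S^*$ is trim. Indeed, a coil of negative net value can be removed unless it is a required median, and in the class defining $r_N$ a median has nonnegative net value.

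Define the *stake* of coil $i$ in a trim plan as follows. It is zero if $i$ is not loaded. It is the value of the whole scenario if $i$ is a median under the loaded-median rule. Otherwise it is the net value of $i$.

Removing a coil means removing its whole scenario when it is a required median. Removing any set of coils loses at most the sum of their stakes. The stakes of a plan sum to at most $\gamma$ times its value, where $\gamma=1$ for stored curves and $\gamma=2$ for loaded medians.

Cut time into blocks of $L-d\ge d$ shifts at a uniformly random offset. Each window meets at most two blocks, and it meets two with probability at most $d/(L-d)$. Call such a coil *shared*. It is *outgoing* for the first block and *incoming* for the second.

Plan each block $B$ when $d$ shifts remain before its start, or in shift 1 if that moment has passed. All of $B$ is then visible. Consider distributions $\lambda$ over all trim plans for $B$, ignoring the coils used by other blocks. Let $y_i(\theta)$ be the probability that the stake of $i$ exceeds $\theta$. For an incoming coil, let $a_i(\theta)$ be this function for the preceding block. Choose $\lambda$ to maximize the concave function

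$$\mathbb E_\lambda[\text{value}]-\sum_{i\text{ incoming}}\int_0^\infty a_iy_i\,d\theta-\frac12\sum_{i\text{ outgoing}}\int_0^\infty y_i^2\,d\theta. \tag{8}$$

Draw a tentative plan from $\lambda$, independently of earlier draws. If a coil is loaded in two tentative plans, remove it from the one in which its original stake is smaller, breaking ties arbitrarily. This can be done in time, because its window begins at most $d$ shifts before the second block.

Fix the offset. The distributions $\lambda$ are then deterministic. For a shared coil, write $a(\theta)$ and $b(\theta)$ for its functions $y_i$ in its first and second blocks. By independence, the expected loss from its removal is at most $\int ab\,d\theta$.

Let $o_1(\theta)$ and $o_2(\theta)$ indicate that $S^*$ loads the coil with stake above $\theta$ in its first or second block, respectively. Then $o=o_1+o_2\in\{0,1\}$. Apply the first-order optimality condition of (8) in the direction of the restriction of $S^*$ to $B$, and sum over blocks:

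$$\sum_B\mathbb E[\text{tentative value}]\ge\mathrm{OPT}+\sum_{i\text{ shared}}\int_0^\infty\big[a(a-o_1)+a(b-o_2)\big]\,d\theta.$$

After the removal losses are subtracted, the integrand is $a^2-ao\ge-o/4$. The policy therefore earns at least OPT less one quarter of the stakes of the shared coils in $S^*$. Averaging over the offset gives ratio $1-\gamma d/(4(L-d))$.

*Upper bounds.* Put $n=\lceil L/d\rceil\le(L+d)/d$. By Theorem 2(a), $r_S\le r_0\le1-1/(4n)$, which gives the first upper bound.

For $r_N$, put $t_a=1+ad$ for $a=0,\dots,n$. Shift $t_a$ has $q^a$ tall furnaces, and other shifts have none. Layer $a=0,\dots,n+1$ consists of two groups $G_a^+$ and $G_a^-$, each containing $q^a$ coils of reward $q^{-a}$. Their window runs from $t_{a-1}$ to $t_a$, except that layer 0 has window $\{t_0\}$ and layer $n+1$ has window $\{t_n\}$.

For $a\le n$, each coil of $G_a^\pm$ is compatible with its own $q$ coils of $G_{a+1}^\mp$. In shift $t_a$, the furnace cost of a coil of layer $a$ equals its reward. There are no other costs or compatible pairs. Finally, draw a uniform sign $\sigma$. Of layer $n+1$, only $G_{n+1}^{-\sigma}$ arrives.

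The clairvoyant uses $G_a^\sigma$ as medians and loads $G_{a+1}^{-\sigma}$ with them in each shift $t_a$. It earns $n+1$.

For a policy, let $z_a$ be the fraction of $G_a^\sigma$ used as medians in shift $t_a$. In that shift:

- scenarios with medians in $G_a^\sigma$ earn at most $z_a$;
- scenarios with medians in $G_a^{-\sigma}$ earn only from $G_{a+1}^\sigma$, hence at most $1-z_{a+1}$ if $a<n$ and nothing if $a=n$;
- scenarios with medians in layer $a+1$ earn at most $1/q$ in total.

The policy thus earns at most $z_0+n+(n+1)/q$. Shift $t_n\ge L+1$ is not visible in shift 1, which has a single furnace. Hence $\mathbb Ez_0\le1/2$. Letting $q\to\infty$ gives

$$r_N(d,L)\le1-\frac1{2(n+1)}\le1-\frac{d}{2(L+2d)}.\qquad∎$$

## References

Baker BS (1994) Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41(1):153–180.

Christou D, Chen J, Sharma N, Akella A, Chawla S, Shakkottai S (2026) Online batching with lookahead: Adversarial limits and stochastic gains. arXiv:2610.16013.

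Devanur NR, Huang Z, Korula N, Mirrokni VS, Yan Q (2016) Whole-page optimization and submodular welfare maximization with online bidders. *ACM Trans. Econom. Comput.* 4(3).

Feng Y, Niazadeh R (2022) Batching and optimal multi-stage bipartite allocations. arXiv:2211.16581.

Feng Y, Niazadeh R, Saberi A (2021) Two-stage stochastic matching with application to ride hailing. *Proc. ACM-SIAM Sympos. Discrete Algorithms*.

Fisher ML, Nemhauser GL, Wolsey LA (1978) An analysis of approximations for maximizing submodular set functions—II. *Math. Programming Stud.* 8:73–87.

Jaggi M (2013) Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *Proc. 30th Internat. Conf. Machine Learning*, 427–435.

Jin B, Ma W (2022) Online bipartite matching with advice: Tight robustness-consistency tradeoffs for the two-stage model. *Adv. Neural Inform. Processing Systems* 35.

Kapralov M, Post I, Vondrák J (2013) Online submodular welfare maximization: Greedy is optimal. *Proc. ACM-SIAM Sympos. Discrete Algorithms*.

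Karp RM, Vazirani UV, Vazirani VV (1990) An optimal algorithm for on-line bipartite matching. *Proc. 22nd ACM Sympos. Theory Comput.*, 352–358.

Kesselheim T, Molinaro M, Patton K, Singla S (2026) Online algorithms via minimax and posterior matching. arXiv:2608.01616.

Lin M, Liu Z, Wierman A, Andrew LLH (2012) Online algorithms for geographical load balancing. *Proc. Internat. Green Computing Conf.*

Ma W, Simchi-Levi D (2020) Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios. *Oper. Res.* 68(6):1787–1803.

Tang L, Meng Y, Chen Z-L, Liu J (2016) Coil batching to improve productivity and energy utilization in steel production. *Manufacturing Service Oper. Management* 18(2):262–279.
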